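# Error Reduction and Amplitude Flow need not recover the same objects in ptychography

Claude

*Autonomous unpublished manuscript*

## Abstract

Error Reduction and Amplitude Flow have the same fixed points, and in ptychography they coincide when all pixels receive the same total illumination. We show that without exact uniformity, recovery by one method does not imply recovery by the other. Consider a raster scan with any nonuniform positive illumination. Take any object that is non-vanishing on an interval at least one scan step long and zero on the rest of a sufficiently large field of view. We construct a window with this illumination such that, with probability arbitrarily close to one, Error Reduction converges linearly to the object while Amplitude Flow stays bounded away from it. A second window reverses the roles. The data are noiseless, both methods start from the same Gaussian guess of moderate norm, and the learning rates vary freely between a fixed positive bound and their standard value. For a point object on $d$ pixels, the illumination can be uniform up to $d^{-c}$ for an absolute constant $c>0$.

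## 1 Introduction

In phase retrieval, an object $x\in\mathbb C^d$ has to be determined, up to a global phase factor, from the magnitudes

$$y=|Ax| \tag{1}$$

of known linear measurements. In ptychography [1, 2], these are the Fourier transforms of the object multiplied by shifted copies of a window.

Two standard solvers are Error Reduction (ER) [3, 4], which alternates between two projections, and Amplitude Flow (AF) [5, 6], which is gradient descent for

$$\mathcal L_2(z)=\big\||Az|-y\big\|_2^2 .$$

Fienup [4] observed that they agree for Fourier measurements. Melnyk [7] showed that for every injective $A$, ER is a gradient method for $\mathcal L_2$ with the scaling $(A^*A)^{-1}$. He deduced that the methods share their fixed points and obey similar sublinear bounds. In ptychography, they also have the same cost per iteration, and they coincide if $A^*A$ is a multiple of the identity. Schröder and Döpp [8] recently gave an identity of this kind for unitary propagation between two planes and noted that it fails without unitarity.

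One would like to extend the connection to the outcome of the reconstruction, at least when $A^*A$ is close to the identity. It is remarked in [7] that common fixed points do not force common limits, and an experiment there yields two different reconstructions. On the other hand, Yang et al. [9] report a starting guess from which all methods they tried reached the same local minimizer. Local convergence theory [10, 11] does not address this question, and the global guarantee for ER in [12] concerns Gaussian matrices. Braun et al. [13] compare gradient descent with spectral gradient descent for anisotropic measurements, but their result describes a slowdown of population dynamics.

We prove that the extension is false in both directions. For every nonconstant $A^*A$ that a raster scan with positive illumination can produce, there are uniquely solvable instances on which one method succeeds and the other fails from almost all of the Gaussian initial guesses, in the sense of probability at least $1-\delta$. We are not aware of an earlier separation of ER and AF that holds with high probability.

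Section 2 fixes the notation and recalls the known connection. The results are stated in Section 3 and proved in Section 4, and Section 5 concludes.

## 2 Notation and Preliminaries

### 2.1 Definitions

Vectors in $\mathbb C^d$ are indexed modulo $d$, $e_j$ is the $j$-th unit vector, and $\omega=e^{2\pi i/d}$. Products of vectors and scalar functions act entrywise. We set $\operatorname{sgn}a=a/|a|$ and $\operatorname{sgn}0=0$. The Euclidean and spectral norms are written as $\|\cdot\|$, and

$$\operatorname{dist}(z,x)=\min_\theta\|z-e^{i\theta}x\|.$$

The vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere. The average over $k\in\mathbb Z_d$ is denoted by $\langle\cdot\rangle$. The letters $C,c$ stand for positive absolute constants, and $g\in\mathbb C^d$ has independent standard complex Gaussian entries.

### 2.2 Ptychography

Let the scan step $n\ge2$ divide $d$. The raster scan with window $w\in\mathbb C^d$ is

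$$(Az)_{s,k}=\sum_j w_{j-s}z_j\omega^{jk},\qquad s\in n\mathbb Z_d,\quad k\in\mathbb Z_d. \tag{2}$$

The measurements with a common $s$ form a *frame*. We have $A^*A=\operatorname{diag}(v)$, where the *illumination* $v_j=d\sum_s|w_{j-s}|^2$ is $n$-periodic. We always assume $\min v>0$ and normalize $\max v=1$, so that $\|A\|=1$.

### 2.3 Error Reduction and Amplitude Flow

With $\nabla\mathcal L_2(z)=A^*(Az-y\operatorname{sgn}(Az))$, the two iterations are

$$z^{t+1}=(A^*A)^{-1}A^*\big(y\operatorname{sgn}(Az^t)\big), \tag{ER}$$

$$z^{t+1}=z^t-\mu_t\nabla\mathcal L_2(z^t),\qquad 0<\mu_t\le1. \tag{AF}$$

**Theorem 1** ([6, 7]) *Let $A$ and $y$ be given by (2) and (1). Then ER reads $z^{t+1}=z^t-\operatorname{diag}(1/v)\nabla\mathcal L_2(z^t)$. ER and AF have the same fixed points, and neither increases $\mathcal L_2$. If $v$ is constant, ER equals AF with $\mu_t=1$.*

## 3 Results

We fix nonzero numbers $x_0,\dots,x_{L-1}$ and extend them by zeros to an object $x\in\mathbb C^d$ with support $J=\{0,\dots,L-1\}$. We also fix $n\geq2$ and an $n$-periodic illumination $v$. Its value on a residue class $\mathcal A$ modulo $n$ is denoted by $v_{\mathcal A}$.

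**Theorem 2** *Let $\mathcal A,\mathcal B$ be residue classes with $\mathcal A\cap J\neq\emptyset$ and $v_{\mathcal A}\ne v_{\mathcal B}$, and let $\delta\in(0,1)$. For every sufficiently large multiple $d$ of $n$, there is a window such that $A^*A=\operatorname{diag}(v)$ and $y=|Ax|$ determines $x$ up to a global phase. Moreover, with probability at least $1-\delta$, the following holds for all initial guesses $z^0=\tau g/\sqrt d$ with $0<\tau\le\|x\|/\delta$ and all learning rates $\mu_t\in[\delta,1]$.*

*(i) If $v_{\mathcal A}<v_{\mathcal B}$, then ER converges linearly to $e^{i\theta}x$ for some $\theta$, whereas the iterates of AF satisfy*

$$\operatorname{dist}(z^t,x)^2\ge\frac{v_{\mathcal A}}2\sum_{j\in\mathcal A}|x_j|^2\quad\text{for all }t\ge2. \tag{3}$$

*(ii) If $v_{\mathcal A}>v_{\mathcal B}$, the same holds with ER and AF exchanged.*

Neither algorithm is told the support of $x$. For a point object, the dependence on the parameters is polynomial.

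**Theorem 3** *In Theorem 2, let $L=1$ and $\delta\le\min\{1/n,\min v,|v_{\mathcal A}-v_{\mathcal B}|\}$. Then $d\ge\delta^{-C}$ suffices, and*

$$\mathcal L_2(z)\ge c\,(\min v)\operatorname{dist}(z,x)^2\quad\text{for all }z\in\mathbb C^d.$$

*On the event of Theorem 2, the failing method has $\mathcal L_2(z^t)\ge c\|y\|^2$ for $t\ge2$. The successful method satisfies $\operatorname{dist}(z^t,x)\le\delta^{-C}e^{-c\lambda t}\|x\|$, where $\lambda=1$ for ER and $\lambda=\min v\cdot\inf_t\mu_t$ for AF.*

The first consequence is a converse to the last statement of Theorem 1.

**Corollary 4** *Let $L\ge n$. If $v$ is constant, ER and AF with $\mu_t=1$ have the same iterates for every window with illumination $v$. Otherwise, for every $\delta$ and all sufficiently large multiples $d$ of $n$, each of the outcomes (i) and (ii) occurs for some window with illumination $v$.*

Hence, constancy is the only condition on the illumination alone that transfers recovery from one method to the other. The second consequence shows that near-constancy does not help, even for well-conditioned instances.

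**Corollary 5** *Let $n=2$, $x=e_0$, $z^0=g/\sqrt d$ and $\mu_t=1$, and select either ER or AF. For every large even $d$, there is a window with*

$$\|A^*A-I\|\le d^{-c}\quad\text{and}\quad\mathcal L_2(z)\ge c\operatorname{dist}(z,x)^2\ \text{ for all }z,$$

*for which the following holds with probability at least $1-d^{-c}$. The selected method satisfies $\operatorname{dist}(z^t,x)\le d\,e^{-ct}$, and the other one satisfies $\operatorname{dist}(z^t,x)\ge1/2$, for all $t\ge2$.*

The mechanism is a two-pixel version of the twin-image ambiguity, a classical cause of stagnation [14]. Each object pixel in $\mathcal A$ shares most of its light with an empty pixel in $\mathcal B$, which we call its ghost. The shared frames cannot tell which of the two is occupied. The two pixels therefore compete, and the ratio of their moduli decides the winner. Our window makes the first two iterations erase the randomness of this ratio and place it next to the critical value. The factor $v_{\mathcal A}/v_{\mathcal B}$, by which AF differs from ER, moves it to the other side.

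The windows are designed for this purpose. They are sparse, extend over a long range and depend on the object, so the results say nothing about a given physical probe.

## 4 Proofs

### 4.1 Proofs of the corollaries

*Proof of Corollary 4* The constant case is Theorem 1. Otherwise, choose two classes with different illumination. Both meet $J$, so Theorem 2 applies to them in either order. $\square$

*Proof of Corollary 5* Apply Theorem 3 with $\delta=d^{-1/C}$ and with $(v_0,v_1)$ equal to $(1-\delta,1)$ or $(1,1-\delta)$. In both cases, $\lambda\ge1/2$ and $v_{\mathcal A}\ge1/2$. $\square$

### 4.2 Competition of two pixels

Let $\xi$ be uniform on the unit circle. For $a\ne0$, $b\in\mathbb C$ and any random variable $R$, possibly dependent on $\xi$, we have

$$|\operatorname{sgn}(a+b)-\operatorname{sgn}a|\le2|b|/|a|, \tag{4}$$

$$\mathbb E|\operatorname{sgn}(a+b\xi+R)-\operatorname{sgn}(a+b\xi)|\le3\sqrt{\mathbb E|R|/|a|}. \tag{5}$$

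The first bound follows from the triangle inequality. For the second, let $t=\sqrt{\mathbb E|R|/|a|}$, which we may assume to lie in $(0,1]$. The event $|a+b\xi|\le t|a|$ has probability at most $\arcsin(t)/\pi\le t/2$, and on its complement we apply (4).

The function $\Phi(\rho)=\mathbb E|\rho+\xi|$ is convex on $[0,\infty)$. Its derivative $H(\rho)=\mathbb E\operatorname{sgn}(\rho+\xi)$ is continuous and nondecreasing, with $H(0)=0$, $H(1)=2/\pi$ and $H(\infty)=1$. By rotation invariance,

$$\mathbb E\operatorname{sgn}(a+b\xi)=H(|a/b|)\operatorname{sgn}a,\qquad\mathbb E\,\bar\xi\operatorname{sgn}(a+b\xi)=H(|b/a|)\operatorname{sgn}b. \tag{6}$$

In particular, $\Phi(\rho)=\rho H(\rho)+H(1/\rho)$. Parseval's identity for $(1+\rho\xi)^{1/2}$ gives $\Phi(\rho)=\sum_{k\ge0}\binom{1/2}{k}^2\rho^{2k}$ on $[0,1]$. Hence $H$ is convex there, and

$$\rho/2\le H(\rho)\le2\rho/\pi,\qquad0\le1-H(1/\rho)\le\rho,\qquad\rho\in[0,1]. \tag{7}$$

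Set $p=1/10$, $q=9/10$ and

$$f_1(\rho)=p+qH(\rho),\qquad f_2(\rho)=qH(1/\rho),\qquad G(\rho)=f_1(\rho)-\rho f_2(\rho).$$

On $[0,1]$, the series yields

$$G(\rho)=p+q\big[(1+\rho^2)\Phi'(\rho)-\rho\Phi(\rho)\big]=p+q\Big[-\frac\rho2+\sum_{k\ge1}h_k\rho^{2k+1}\Big]$$

with $h_k>0$. Since $G(1)=p$, we have $\sum_kh_k=1/2$, and so $G(1/2)\le p-3q/16<-1/16$. As $G$ is convex on $[0,1]$, it has a unique zero $\rho_*\in(1/2,1)$, and

$$G(\rho)\le\frac{\rho-\rho_*}8\ \text{ on }[1/2,\rho_*],\qquad G(\rho)\ge\frac{\rho-\rho_*}8\ \text{ on }[\rho_*,1]. \tag{8}$$

The next lemma uses the comparison technique for competitive systems [15].

**Lemma 6** *Let $0<\gamma\le\min\{\rho_*-1/2,1-\rho_*\}$, $0<\zeta\le\gamma/32$ and $\alpha_t,\beta_t\in[\lambda,1]$ with $\lambda>0$. Suppose that $a_t>0$ and $b_t\ge0$ satisfy, for $t\ge2$,*

$$\begin{aligned}a_{t+1}&=(1-\alpha_t)a_t+\alpha_t\big(f_1(a_t/b_t)+\zeta_t\big),\\ b_{t+1}&=(1-\beta_t)b_t+\beta_t\big(f_2(a_t/b_t)+\zeta_t'\big),\end{aligned}\qquad|\zeta_t|,|\zeta_t'|\le\zeta. \tag{9}$$

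*(a) If $\alpha_t\le\beta_t$ for all $t$, $a_2\le1/4$ and $a_2/b_2\le\rho_*-\gamma$, then $a_t<b_t$ for all $t\geq 2$.*

*(b) If $\alpha_t\ge\beta_t$ for all $t$, $a_2\le1/4$ and $a_2/b_2\ge\rho_*+\gamma$, then $(a_t,b_t)$ enters $\mathcal R=[0.65,2]\times[0,0.6]$ within $C\lambda^{-1}\log(1/\zeta)$ steps.*

*(c) If $(a_{t_0},b_{t_0})\in\mathcal R$, then $|a_t-1|+b_t\le C\zeta$ for all $t\ge t_0+C\lambda^{-1}\log(1/\zeta)$.*

*Proof* Note that $f_1$ is nondecreasing, $f_2$ is nonincreasing and $\zeta\le1/128$. Thus,

$$f_1(1/2)-\zeta\ge1/4,\qquad f_1(1)-\zeta\ge0.66,\qquad f_2(1)+\zeta\le0.59. \tag{10}$$

(a) Let $\rho=\rho_*-\gamma$, $a=f_1(\rho)+\zeta$ and $b=f_2(\rho)-\zeta$. By (8), $a\le\rho b$. The inequalities $a_t\le a$ and $a_t\le\rho b_t$ hold for $t=2$. If they hold for $t$, then $a_{t+1}\le a$ and

$$a_{t+1}\le a_t+\alpha_t(a-a_t)\le a_t+\beta_t(a-a_t)\le\rho\big[(1-\beta_t)b_t+\beta_tb\big]\le\rho b_{t+1}.$$

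(b) Put $\hat a_2=a_2$, $\hat b_2=a_2/(\rho_*+\gamma)$, $\rho_t=\min\{\hat a_t/\hat b_t,1\}$ and

$$\hat a_{t+1}=(1-\beta_t)\hat a_t+\beta_t(f_1(\rho_t)-\zeta),\qquad\hat b_{t+1}=(1-\beta_t)\hat b_t+\beta_t(f_2(\rho_t)+\zeta).$$

We claim that $\rho_t\ge\rho_*+\gamma$, $\hat a_t\le\min\{a_t,f_1(\rho_t)-\zeta\}$ and $b_t\le\hat b_t\le1$. This is true for $t=2$. If it is true for $t$, then $a_t/b_t\ge\rho_t$. Therefore $b_{t+1}\le\hat b_{t+1}\le1$ and, since $\alpha_t\ge\beta_t$, also $a_{t+1}\ge\hat a_{t+1}$. By (8),

$$\hat a_{t+1}-\rho_t\hat b_{t+1}\ge\beta_t(G(\rho_t)-2\zeta)\ge\lambda(\rho_t-\rho_*)/16.$$

Thus $\rho_{t+1}\ge\min\{1,\rho_t+\lambda(\rho_t-\rho_*)/16\}\ge\rho_t$. This gives $\hat a_{t+1}\le f_1(\rho_{t+1})-\zeta$ and completes the induction. It also shows that $\rho_t=1$ after $C\lambda^{-1}\log(1/\gamma)$ steps. By (10), another $C/\lambda$ steps lead into $\mathcal R$.

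(c) The rectangle is invariant by (10). In it, (7) gives $f_2(a_t/b_t)\le0.9\,b_t$ and $|f_1(a_t/b_t)-1|\le2b_t$. Hence,

$$b_{t+1}\le(1-\beta_t/10)b_t+\beta_t\zeta,\qquad|a_{t+1}-1|\le(1-\alpha_t)|a_t-1|+\alpha_t(2b_t+\zeta),$$

and the claim follows by iteration. $\square$

### 4.3 Construction of the window

We use the variables $u=\sqrt v\,z$ and $\chi=\sqrt v\,x$, and we rescale the object so that $\|\chi\|=1$. Decreasing $\delta$ strengthens Theorem 2. We may therefore assume that $\delta$ is below a small absolute constant and

$$\delta\le\min\big\{1/n,\ 1/L,\ \min v,\ |v_{\mathcal A}-v_{\mathcal B}|,\ \min_{j\in J}|\chi_j|\big\}.$$

In Theorem 3, this only replaces $\delta$ by a fixed power of it.

From now on, $a\lesssim b$ and $a=\mathcal O(b)$ mean $|a|\le\delta^{-C}b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We take

$$0<\varepsilon\le\delta^{C_0},\qquad\eta=\varepsilon^4,\qquad M=\lceil\eta^{-20}\rceil,$$

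where the absolute constant $C_0$ is large compared with all exponents hidden in this notation. If $L=1$, we set $\varepsilon=\delta^{C_0}$. If $L>1$, Section 4.6 will require $\varepsilon$ to be smaller, depending on $x,v,\delta$. We define $r\in(p/2,q/2)$ by

$$p/r=\rho_*(1+\delta/2)\ \text{ in case (i)},\qquad p/r=\rho_*(1-\delta/2)\ \text{ in case (ii)}. \tag{11}$$

**Patterns.** The numbers $S_N(l)=l+2Nl^2$, $0\le l<N$, form a Sidon set, a simple variant of the one in [16]. That is, a nonzero difference $S_N(l)-S_N(l')$ determines $(l,l')$: its residue modulo $2N$ gives $l-l'$, and then its value gives $l+l'$.

Choose *marks* $m_l\in10nL\,S_{322}(l)+\{0,\dots,n-1\}$ with $m_0\in\mathcal A$ and $m_1,\dots,m_{321}\in\mathcal B$. Then

$$\text{the sets }\{-1,\dots,L\}\text{ and }J+m_l-m_{l'},\ l\ne l',\text{ are pairwise disjoint.} \tag{12}$$

We use the following *patterns*, where $0\le j<n$ and $2\le l\le321$:

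- singles: $\sqrt{p_j}\,e_j$;
- links: $\sqrt\varepsilon\,(e_j+\tfrac\delta2e_{j+1})$;
- the pair: $\sqrt r\,(e_{m_0}+e_{m_1})$;
- triples: $\sqrt{(q-r)/320}\,(e_{m_0}+e_{m_1}+\eta e_{m_l})$;
- rare patterns: $\eta^3e_j$ and $\eta^3e_{m_0}+\eta^2e_{m_1}+\eta\sum_{l\ge2}e_{m_l}$.

The $n$-periodic weights $p_j$ are chosen so that, on each residue class, the squared entries of all patterns sum to one. Thus $p_j=p+\mathcal O(\varepsilon)$ on $\mathcal A\cup\mathcal B$, and $p_j=1+\mathcal O(\varepsilon)$ elsewhere. All patterns and $J$ lie in $[0,B]$, where $B=m_{321}\lesssim1$.

**The window.** Take $K=M^2$ copies of each rare pattern and $K=M^4$ copies of every other pattern, each multiplied by $K^{-1/2}$. Number all copies by $\nu=0,\dots,N-1$, shift copy $\nu$ by $D_\nu=4BnS_N(\nu)$, and let $\varphi$ be their sum. For any multiple $d\ge20BnN^3$ of $n$, set

$$w_j=\sqrt{v_j/d}\;\varphi_j.$$

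Here $M^4\le N\lesssim M^4$ and $\max\varphi\le1/M$. By construction, $A=Q\operatorname{diag}(\sqrt v)$ with $Q^*Q=I$. Hence $A^*A=\operatorname{diag}(v)$ and $\|y\|=1$.

Both algorithms now take the form

$$u^{t+1}_j=(1-\mu_t\kappa_j)u^t_j+\mu_t\kappa_jT(u^t)_j,\qquad T(u)=Q^*(y\operatorname{sgn}(Qu)), \tag{13}$$

with $\mu_t=\kappa_j=1$ for ER and $\kappa_j=v_j$ for AF. Let $\lambda=\inf_{t,j}\mu_t\kappa_j\ge\delta^2$. Every diagonally weighted Euclidean seminorm then satisfies

$$\|u^t\|_*\le(1-\lambda)^t\|u^0\|_*+\lambda^{-1}\sup_u\|T(u)\|_*. \tag{14}$$

**Frames and views.** Write $U_s(k)=\sum_j\varphi_{j-s}u_j\omega^{jk}$, and define $X_s$ in the same way from $\chi$. The loss is

$$\mathcal L(u):=\mathcal L_2(z)=\sum_s\big\langle(|U_s|-|X_s|)^2\big\rangle.$$

A frame is *bright* if the support of its shifted window meets $J$. Otherwise it is *dark*, and $X_s=0$.

A *view* $\psi$ is a translate of a pattern by a multiple of $n$ whose support meets $J$. We write $\psi[u](k)=\sum_j\psi_ju_j\omega^{jk}$. There are $\mathcal O(1)$ views, all supported in $Z=[-B,2B]$. By (12), every view other than a link contains exactly one pixel of $J$.

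A bright frame is specified by a view $\psi$ and a copy $\nu$ of its pattern. In this frame, any other copy $\nu'$ lies in $D_{\nu'}-D_\nu+Z$. By the Sidon property, these intervals are disjoint modulo $d$ for distinct pairs $(\nu',\nu)$, and they avoid $Z$. Therefore,

$$U_s=K^{-1/2}\psi[u]+Y_s,$$

where $Y_s$ involves only pixels outside $Z$. Frames belonging to different copies involve disjoint sets of such pixels. Consequently, the *bright illumination* $\iota_j=\sum_{s\text{ bright}}\varphi_{j-s}^2$ is $\mathcal O(M^{-2})$ for $j\notin Z$, and

$$\|u\|_{\rm out}^2:=\sum_{s\text{ bright}}\langle|Y_s|^2\rangle=\sum_{j\notin Z}\iota_j|u_j|^2\lesssim M^{-2}\|u_{Z^c}\|^2.$$

The bright rows of $Q$ form a matrix with Gram matrix $\operatorname{diag}(\iota)$. Hence, for all $u$,

$$\|T(u)\|\le1,\qquad\|T(u)_{Z^c}\|\lesssim M^{-1},\qquad\|T(u)\|_{\rm out}\lesssim M^{-2}. \tag{15}$$

Finally, collecting the $K$ frames of each view gives, for $j\in Z$,

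$$T(u)_j=\sum_\psi\psi_j\operatorname{Av}\Big[\,|\psi[\chi]|\operatorname{sgn}(\psi[u]+R_\psi)\,\omega^{-jk}\Big],\qquad\operatorname{Av}|R_\psi|\le\|u\|_{\rm out}. \tag{16}$$

Here $R_\psi=\sqrt K\,Y_s$, and $\operatorname{Av}$ is the average over these $K$ frames and over $k$.

### 4.4 Reduction to the two-pixel recursion

The first iteration orders the pixels by size, according to the weights

$$\Gamma_j=\sum_{\psi\text{ rare}}\psi_j^2\,|\psi[\chi]|.$$

Note that $|\psi[\chi]|$ does not depend on $k$ for a rare view.

**Lemma 7** *With probability at least $1-\delta/2$, the following holds for both algorithms and all admissible $\tau,\mu_t$. For all $t$, we have $\|u^t\|\lesssim1$ and $\|u^t\|_{\rm out}\lesssim M^{-2}$. For $j\in Z$, there are $c_j>0$ with $c_j\asymp1$ and*

$$Mu^1_j=c_j\Gamma_j\operatorname{sgn}g_j+\mathcal O(\eta^{10}). \tag{17}$$

*Proof* Let $\tilde g=\sqrt v\,g$. There are $\mathcal O(M^4)$ bright frames, so $\mathbb E\|\tilde g\|^2_{\rm out}\lesssim M^4$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ we have $\|g\|\lesssim\sqrt d$, $\|\tilde g\|_{\rm out}\lesssim M^2$, and $|g_j|\asymp1$ on $Z$. Since $\tau\lesssim1$ and $d\ge M^{12}$, the two norm bounds follow from (14) and (15). Also, $u^0_j=\mathcal O(M^{-6})$ on $Z$.

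We have $T(u^0)=T(\tilde g)$. Condition on $g_Z$ with $|g_j|\asymp1$. In each bright frame, $Y_s$ is a stationary circular Gaussian sequence with variance $\sigma^2+\mathcal O(M^{-2})$, where $\sigma^2=\sum_{j=0}^{n-1}v_j\in[1,n]$. Differentiating the Gaussian density shows that, for a standard complex Gaussian $g'$,

$$\mathbb E\operatorname{sgn}(a+g')=\tfrac{\sqrt\pi}2a+\mathcal O(|a|^2).$$

We apply this in (16), where $|a|\lesssim K^{-1/2}$. The views with $K=M^4$ contribute $\mathcal O(M^{-2})$, and the rare views give

$$\mathbb E\big[T(\tilde g)_j\mid g_Z\big]=\frac{\sqrt\pi}{2\sigma M}\Gamma_j\tilde g_j+\mathcal O(M^{-2}).$$

It remains to bound the variance. Two jointly circular Gaussians with correlation $\varrho$ have mutual information $-\log(1-|\varrho|^2)$. By Pinsker's inequality, functions of the first and of the second that are bounded by one have covariance at most $C|\varrho|$ in modulus. By Parseval's identity, the correlation function of $Y_s$ satisfies

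$$\langle|\varrho|^2\rangle\lesssim\sum_j\varphi_j^4\lesssim M^{-2}.$$

Hence the average over $k$ in one frame of (16) has variance $\mathcal O(M^{-1})$. The $K\ge M^2$ frames of a view are conditionally independent, so $T(\tilde g)_j$ has variance $\mathcal O(M^{-3})$. By Chebyshev's inequality, with probability at least $1-\delta/4$ all deviations on $Z$ are $\mathcal O(M^{-3/2})$. As $M^{-1/2}\le\eta^{10}$, (13) gives (17). $\square$

We define the *ghost* of $j\in J\cap\mathcal A$ as $j'=j+m_1-m_0\in\mathcal B$, and that of $j\in J\cap\mathcal B$ as $j'=j+m_0-m_1\in\mathcal A$. The other pixels of $J$ have no ghost, and for them all terms involving $j'$ below are omitted.

A view is *irregular* if it is rare, or if it is a triple whose third entry lies on $J$. All other views are *regular*. We use the same names for their frames.

**Lemma 8** *On the event of Lemma 7, the following holds for $j\in J$.*

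*(a) For $u=u^1$,*

$$T(u)_j=\tilde p\,|\chi_j|\operatorname{sgn}u_j+\mathcal O(\varepsilon),\qquad T(u)_{j'}=\tilde r\,|\chi_j|\operatorname{sgn}u_{j'}+\mathcal O(\varepsilon),$$

*where $(\tilde p,\tilde r)=(p,r)$ if $j\in\mathcal A$, and $(\tilde p,\tilde r)=(1,0)$ otherwise.*

*(b) For $u=u^t$ with $t\ge2$, we have $|u_j|\ge\delta^3/20$ and*

$$\begin{aligned}T(u)_j&=|\chi_j|\big(p_j+qH(|u_j/u_{j'}|)\big)\operatorname{sgn}u_j+\Lambda_j(u)+\mathcal O(\varepsilon^2),\\T(u)_{j'}&=|\chi_j|\,qH(|u_{j'}/u_j|)\operatorname{sgn}u_{j'}+\mathcal O(\varepsilon^2),\end{aligned}$$

*where $\Lambda_j(u)=\mathcal O(\varepsilon)$ is the contribution of the links to (16).*

*(c) For every $u$, the restriction of $T(u)$ to the pixels that are neither in $J$ nor ghosts has norm $\mathcal O(\varepsilon)$.*

*Proof* In (16), links contribute $\mathcal O(\varepsilon)$. Irregular views contribute $\mathcal O(\eta)$, and so does a triple at its third entry. All remaining contributions go to $J$ or to ghosts, which together with (15) proves (c). By (12), the remaining views that contain $j$ or $j'$ are the single at $j$ and, if $j$ has a ghost, one pair and 320 triples with their first two entries on $\{j,j'\}$.

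(a) By (12) and (17), the sizes of $M|u^1|$ are as follows, up to $\asymp$.

| | at $j$ | at $j'$ | at the third entries of these triples |
|---|---|---|---|
| $j\in\mathcal A$ | $\eta^9$ | $\eta^7$ | $\eta^5$ |
| $j\in\mathcal B$ | $\eta^3$ | $\eta^8$ | $\eta^4$ |
| other $j$ | $\eta^9$ | – | – |

Moreover, $M\operatorname{Av}|R_\psi|\lesssim\eta^{20}$. Recall that the third entry of a triple carries an extra factor $\eta$. In each of the views under consideration, one pixel thus dominates all other terms by a factor $\gtrsim1/\eta$. If $j\in\mathcal A$, it is $j$ in the single, $j'$ in the pair, and the third pixel in each triple. If $j\notin\mathcal A$, it is always $j$.

By (4), keeping only the dominant term inside the sign causes an error $\mathcal O(\eta)$. After averaging over $k$, each view then contributes only to its dominant pixel. Summing the weights gives (a).

(b) Suppose $|u_j|\ge\delta^3/20$. For uniform $k$, the variable $\omega^{(j'-j)k}$ is uniform on the roots of unity of some order at least $d/B$. It can be coupled with $\xi$ so that the two differ by at most $\pi B/d$. This difference, the third entry of a triple and $R_\psi$ together form a perturbation of mean modulus $\mathcal O(\eta)$. Now (5) and (6) give both formulas with error $\mathcal O(\sqrt\eta)=\mathcal O(\varepsilon^2)$.

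The lower bound follows by induction. Indeed, (a) for $t=1$ and the first formula for $t\ge2$ imply $|u_j^{t+1}|\ge\lambda(p|\chi_j|-\mathcal O(\varepsilon))\ge\delta^3/20$. $\square$

### 4.5 Stability and local contraction

The second part of the next lemma follows the usual local analysis of ER through perturbations of the sign [11, 12].

**Lemma 9** *(a) For all $u$, $\mathcal L(u)\ge\gamma_0\operatorname{dist}(u,\chi)^2$ with $\gamma_0\gtrsim\varepsilon$. If $L=1$, then $\gamma_0$ is an absolute constant.*

*(b) For all $u$ and $\theta$, with $h=u-e^{i\theta}\chi$,*

$$\|T(u)-e^{i\theta}\chi\|^2\le\|h\|^2-\tfrac14\mathcal L(u)+\mathcal O\big(\|h\|^4+\eta^2\|h\|^2\big).$$

*Proof* (a) By (12), $\iota_j\le q+\mathcal O(\varepsilon)$ for $j\notin J$. The dark frames therefore give

$$\|u_{J^c}\|^2\le20\,\mathcal L(u). \tag{18}$$

Since $\sqrt{\mathcal L}$ is 1-Lipschitz, $\mathcal L(u_J)\le C\mathcal L(u)$. The singles give $\||u_J|-|\chi|\|^2\le20\mathcal L(u_J)$. Hence there is a vector $u'$ with entries $\chi_je^{i\theta_j}$ such that

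$$\|u-u'\|^2+\mathcal L(u')\le C\mathcal L(u).$$

This settles the case $L=1$. For the link $\psi$ on $\{j,j+1\}\subseteq J$, we have

$$|\psi[u']|^2-|\psi[\chi]|^2=\varepsilon\delta\operatorname{Re}\big(\bar\chi_j\chi_{j+1}(e^{i(\theta_{j+1}-\theta_j)}-1)\omega^k\big)$$

and $|\psi[u']|+|\psi[\chi]|\le4\sqrt\varepsilon$. Thus $\mathcal L(u')\gtrsim\varepsilon\sum_j|e^{i\theta_{j+1}}-e^{i\theta_j}|^2\gtrsim\varepsilon\operatorname{dist}(u',\chi)^2$.

(b) We may take $\theta=0$. Put $V=U-X$, $E=|U|-|X|$ and $\Delta=|\operatorname{sgn}U-\operatorname{sgn}X|$. As $Q$ is an isometry,

$$\|h\|^2-\|T(u)-\chi\|^2\ge\sum_s\big\langle|V_s|^2-|X_s|^2\Delta_s^2\big\rangle. \tag{19}$$

In a dark frame, the summand is $E^2$.

In an irregular frame, it is at least $E^2-4|V|^2$, by (4) and $|E|\le|V|$. By (12), a pixel of $Z\setminus J$ lies in at most one irregular triple. The irregular frames thus illuminate pixels outside $J$ by at most $1/320+\mathcal O(\eta^2)$, and pixels in $J$ by $\mathcal O(\eta^2)$. With (18), we obtain

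$$4\sum_{s\text{ irregular}}\langle|V_s|^2\rangle\le\tfrac14\mathcal L(u)+\mathcal O(\eta^2\|h\|^2).$$

In a regular frame, we use the identity $|V|^2=E^2+|U||X|\Delta^2$. It gives

$$|V|^2-|X|^2\Delta^2=E^2+E|X|\Delta^2\ge\tfrac12E^2-\tfrac12|X|^2\Delta^4.$$

Every regular view satisfies $|\psi[h]|\lesssim|\psi[\chi]|\,\|h\|$ for all $k$. For links, this holds because $\delta\le|\chi_j|\le1$ on $J$. By (4), $\Delta_s\lesssim\|h\|+\min\{1,|Y_s|/|X_s|\}$, and so

$$\sum_{s\text{ regular}}\langle|X_s|^2\Delta_s^4\rangle\lesssim\|h\|^4+\|h\|_{\rm out}^2\lesssim\|h\|^4+M^{-2}\|h\|^2.$$

Inserting the three cases into (19) proves the claim. $\square$

### 4.6 Proofs of Theorems 2 and 3

*Proof of Theorem 2* Uniqueness follows from Lemma 9(a). We work on the event of Lemma 7.

**Step 1: the methods separate.** For a pixel $j$ with a ghost, set

$$a_t=|u^t_j|/|\chi_j|,\qquad b_t=|u^t_{j'}|/|\chi_j|,\qquad\alpha_t=\mu_t\kappa_j,\qquad\beta_t=\mu_t\kappa_{j'}.$$

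By (13) and Lemma 8(b), the recursion (9) holds with some $\zeta\asymp\varepsilon$. For $j\in J\cap\mathcal A$, Lemma 8(a) and (17) give

$$a_2=\alpha_1p+\mathcal O(\varepsilon)\le\frac14,\qquad\frac{a_2}{b_2}=\frac{\kappa_{\mathcal A}}{\kappa_{\mathcal B}}\cdot\frac pr+\mathcal O(\varepsilon).$$

The quotient $\kappa_{\mathcal A}/\kappa_{\mathcal B}$ equals $1$ for ER. For AF, it is at most $1-\delta$ in case (i) and at least $(1-\delta)^{-1}$ in case (ii). By (11), with $\gamma=\delta/8$:

- Lemma 6(a) applies to AF in case (i) and to ER in case (ii);
- Lemma 6(b) applies to ER in case (i) and to AF in case (ii).

In the first situation, $|u^t_{j'}|>|u^t_j|$ for all $t\ge2$. The ghosts are distinct and lie outside $J$, so

$$\operatorname{dist}(z^t,x)^2\ge\operatorname{dist}(u^t,\chi)^2\ge\sum_{j\in J\cap\mathcal A}\Big[(|\chi_j|-|u_j^t|)^2+|u^t_j|^2\Big]\ge\frac12\sum_{j\in J\cap\mathcal A}|\chi_j|^2. \tag{20}$$

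This is (3). From now on, we consider the other method.

**Step 2: the moduli.** For $j\in J\cap\mathcal A$, the pair $(a_t,b_t)$ enters $\mathcal R$ by Lemma 6(b).

For $j\in J\cap\mathcal B$, which requires $L>1$, Lemma 8(a) gives $\delta^2/2\le a_2\le2$ and $b_2=\mathcal O(\varepsilon)$. As long as $b_t\le a_t$, (7) and (10) yield

$$a_{t+1}\ge(1-\alpha_t)a_t+0.66\,\alpha_t\ge\delta^2/2,\qquad b_{t+1}\lesssim b_t+\varepsilon.$$

If $\varepsilon$ is small enough in terms of $\delta$, this persists for $\lceil5/\lambda\rceil\le\lceil5\delta^{-2}\rceil$ steps, after which $(a_t,b_t)\in\mathcal R$.

For pixels $j\in J$ without a ghost, $T(u^t)_j=|\chi_j|\operatorname{sgn}u_j^t+\mathcal O(\varepsilon)$.

Write $\theta^t_j=\arg(u^t_j/\chi_j)$ for $j\in J$. By Lemma 6(c), Lemma 8(c) and (14), there is $t_1\le C\lambda^{-1}\log(1/\varepsilon)$ such that

$$\|u^t-\chi e^{i\theta^t}\|\lesssim\varepsilon\quad\text{for all }t\ge t_1. \tag{21}$$

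**Step 3: the phases.** This step is needed only for $L>1$. By (17), $\theta_j^1=\arg(g_j/\chi_j)+\mathcal O(\eta)$. By Lemma 8, each later iteration changes $\theta_j^t$ by $\mathcal O(\varepsilon)$. Hence,

$$\theta^{t_1}_j=\arg(g_j/\chi_j)+\mathcal O(\varepsilon\log(1/\varepsilon)). \tag{22}$$

For $0\le j\le L-2$, define the smooth functions

$$F_j(\phi)=\Big||\chi_j|+\tfrac\delta2|\chi_{j+1}|e^{i\phi}\Big|,\qquad W_j(\vartheta)=\frac1{2\pi}\int_{-\pi}^\pi F_j(\phi)F_j(\phi+\vartheta)\,d\phi.$$

Let $W(\vartheta)=\sum_jW_j(\vartheta_j)$ on the torus $\mathbb T^{L-1}$, and let $(D\theta)_j=\theta_{j+1}-\theta_j$. For $u=\chi e^{i\theta}$, we have

$$W(D\theta)=\sum_j\mathbb E\,\big|\chi_j+\tfrac\delta2\chi_{j+1}\xi\big|\,\big|u_j+\tfrac\delta2u_{j+1}\xi\big|.$$

We differentiate this identity in $\theta_j$ and compare it with the link terms of (16). For $t\ge t_1$, this gives

$$\operatorname{Im}\big(\Lambda_j(u^t)\,\overline{\operatorname{sgn}u^t_j}\big)=\varepsilon|\chi_j|^{-1}\big(D^T\nabla W(D\theta^t)\big)_j+\mathcal O(\varepsilon^2).$$

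Indeed, $|\psi[\chi e^{i\theta}]|\gtrsim\sqrt\varepsilon$ for every link. By (4) and (21), we may therefore drop $R_\psi$, replace $u^t$ by $\chi e^{i\theta^t}$ and replace $\omega^k$ by $\xi$, at a total cost of $\mathcal O(\varepsilon^2)$. The two links with only one pixel in $J$ then contribute real multiples of $\operatorname{sgn}u_j^t$.

By (13) and Lemma 8(b), the differences $\vartheta^t=D\theta^t$ consequently satisfy

$$\vartheta^{t+1}=\vartheta^t+\mu_t\varepsilon\big(P\nabla W(\vartheta^t)+\mathcal O(\varepsilon)\big),\qquad P=D\operatorname{diag}(\kappa_j/|\chi_j|^2)D^T. \tag{23}$$

The matrix $P$ is positive definite. Thus (23) is a perturbed Euler scheme for the gradient flow $\dot\vartheta=P\nabla W(\vartheta)$, which does not depend on $\varepsilon$ or $\mu_t$.

The function $F_j$ is a strictly increasing function of $\cos\phi$. Hence, for $\vartheta\in(0,\pi)$,

$$2\pi W_j'(\vartheta)=\int_0^\pi F_j'(\phi)\big[F_j(\phi-\vartheta)-F_j(\phi+\vartheta)\big]d\phi<0.$$

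Furthermore, $W_j$ is even, and $2\pi W_j''(\vartheta)=-\int_{-\pi}^\pi F_j'(\phi)F_j'(\phi-\vartheta)d\phi$ is negative at $0$ and positive at $\pi$. The critical points of $W$ are therefore $\{0,\pi\}^{L-1}$. All are nondegenerate, and only $0$ is a local maximum. Every trajectory converges to a critical point, so by the stable manifold theorem the basin of $0$ is open and has full measure.

Fix a compact subset $\Omega$ of this basin with normalized measure at least $1-\delta/2$. The vector $D(\arg(g_j/\chi_j))_{j\in J}$ is uniform on the torus. We intersect the event of Lemma 7 with the event that this vector lies in $\Omega$. The intersection has probability at least $1-\delta$.

Below, $c',C'$ denote positive constants that may depend on $x,v,\delta$, but not on $\varepsilon$. Let $\|\vartheta\|_P^2=\vartheta^TP^{-1}\vartheta$, and choose a small ball $\mathcal E$ around $0$ in this norm on which $\vartheta^T\nabla W(\vartheta)\le-c'\|\vartheta\|_P^2$. The flow carries $\Omega$ into $\frac12\mathcal E$ in a fixed time. By (22) and Gronwall's inequality, the sequence (23) enters $\mathcal E$ if $\varepsilon$ is small enough, uniformly in the learning rates. Inside $\mathcal E$,

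$$\|\vartheta^{t+1}\|_P\le(1-c'\mu_t\varepsilon)\|\vartheta^t\|_P+C'\mu_t\varepsilon^2.$$

So the sequence stays in $\mathcal E$, and together with (21) we obtain

$$\operatorname{dist}(u^t,\chi)\le C'\varepsilon\quad\text{for all sufficiently large }t. \tag{24}$$

**Step 4: linear convergence.** Let

$$\mathcal D_t=\min_\theta\sum_j|u^t_j-e^{i\theta}\chi_j|^2/\kappa_j,$$

and let $h=u^t-e^{i\theta}\chi$ attain the minimum. Then $\|h\|^2\le\mathcal D_t\le\operatorname{dist}(u^t,\chi)^2/\min\kappa$. Applying the convexity of $|\cdot|^2$ to each coordinate of (13) gives

$$\mathcal D_{t+1}\le\mathcal D_t-\mu_t\big(\|h\|^2-\|T(u^t)-e^{i\theta}\chi\|^2\big).$$

By Lemma 9 and (24), the bracket is at least $(\frac14\gamma_0\min\kappa-C'\varepsilon^2)\mathcal D_t$. Since $\gamma_0\gtrsim\varepsilon$, for small $\varepsilon$ and large $t$ we get

$$\mathcal D_{t+1}\le(1-\lambda\gamma_0/8)\,\mathcal D_t. \tag{25}$$

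Finally, $\|u^{t+1}-u^t\|\le\|T(u^t)-u^t\|\le\sqrt{\mathcal L(u^t)}\le\operatorname{dist}(u^t,\chi)$. The steps thus decay geometrically, and $u^t$ converges linearly to a single point $e^{i\theta}\chi$. $\square$

*Proof of Theorem 3* For $L=1$, the set $J\cap\mathcal B$ is empty and Step 3 is not needed. By (21), the bound (24) holds for all $t\ge t_1$ with $C'\lesssim1$. Hence $\varepsilon=\delta^{C_0}$ is admissible. With this choice, $20BnN^3\le\delta^{-C}$ and $t_1\le C\lambda^{-1}\log(1/\delta)$.

The constant $\gamma_0$ is absolute. Lemma 9(a) therefore gives the stability estimate and, with (20), the lower bound on the loss. The rate follows from (25) for $t\ge t_1$ and from $\|u^t\|\lesssim1$ for $t<t_1$. $\square$

**Remark 10** The regularized iteration $z^{t+1}=z^t-(A^*A+\alpha I)^{-1}\nabla\mathcal L_2(z^t)$ has the form (13) with $\mu_t=1$ and $\kappa_j=v_j/(v_j+\alpha)$, which is strictly increasing in $v_j$. After decreasing $\delta$ below $\min\kappa$ and $|\kappa_{\mathcal A}-\kappa_{\mathcal B}|$, the proof applies unchanged. Thus, for each fixed $\alpha>0$, Theorem 2 also holds with this iteration in place of AF.

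## 5 Conclusion

For raster scans, the equivalence of Error Reduction and Amplitude Flow under uniform illumination does not extend to a transfer of recovery guarantees under any nonuniform illumination. On suitably constructed noiseless instances, either method can succeed with high probability while the other one fails, even if $A^*A$ is polynomially close to the identity.

Our construction needs a long, sparse window and an empty region around the object. It remains open whether such a separation occurs for short windows or for objects that fill the field of view.
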